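\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\PINE}{\texttt{PINE}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sh}{Sh}

\title{Graph Expansion Determines the Dimension of\\ Universal Node Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equilibrium node embeddings such as \PINE{} require the vector of each node to be a function of the vectors of its neighbors. This function can be made a universal approximator, but that does not make the embedding universal, because all information must travel through vectors of a fixed dimension. How large must the dimension be for the solutions to approximate every continuous function of all node features? We answer this question up to a constant factor for every connected graph of bounded degree. With $p$ real inputs and outputs per node and edge expansion $h$, the answer is $\Theta(p/h)$, independently of the target and the accuracy. In particular, 1) a family of bounded-degree graphs has universal embeddings of bounded dimension \emph{if and only if it is a family of expanders}, and 2) below the threshold there is an explicit target on which every aggregation function has constant error. The upper bound covers all inputs and all solutions of the equation. When color refinement separates the nodes, it is attained by a finite \PINE{} network with shared parameters and clipped outputs. The main step shows that, in every equilibrium of a generic continuous network, most nodes can decode the entire input from their own short vectors.
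\end{abstract}

\section{Introduction}

A node embedding assigns a vector in $\R^d$ to each node of a graph, and predictions are read from these vectors. One way to define it is by consistency: each vector should equal an aggregate of the neighboring vectors. The original graph neural network~\cite{scarselli} and implicit graph networks~\cite{gu} impose this equation and solve it by contraction. The \PINE{} method of Gui et al.~\cite{pine} treats the vectors as free variables and minimizes the violation of the equation. Its aggregation function is therefore unrestricted, apart from symmetry among neighbors of the same type.

Gui et al.\ show that their network approximates every continuous function with this symmetry. Their aim is an embedding that captures arbitrary dependence between nodes at any distance. They examine the role of $d$ experimentally, and they leave node content to future work.

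Their theorem, however, concerns a single aggregation step. A node learns about a distant node only through the vectors in between, and widening the aggregation network does not widen those vectors. Collecting all features at one node would need a dimension linear in the size of a bounded-degree graph. This leads to the question: \emph{in which dimension are the solutions of the embedding equation universal?}

We show that the answer is governed by the expansion of the graph. Specifically, we
\begin{itemize}[leftmargin=*]
\item prove that dimension $O(p\Delta/h)$ suffices for every continuous target, uniformly over all inputs and all solutions, where $\Delta$ is the maximum degree;
\item prove lower bounds that match for bounded degree, even for one scalar output at one node;
\item realize the upper bound by the \PINE{} architecture, so that every near-minimizer of its consistency loss gives accurate predictions.
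\end{itemize}

\noindent{\bf Notations:}
\begin{itemize}
\item $G=(V,E)$ is a connected simple graph with $n\ge2$ nodes and maximum degree $\Delta$.
\item $N(v)$ is the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$.
\item $\partial S$ is the set of nodes outside $S$ with a neighbor in $S$, and $e(S)$ counts the edges leaving $S$.
\item $\Xi=([-1,1]^p)^V$ is the space of features $\xi=(\xi^v)_{v\in V}$.
\item $\|\cdot\|$ is the maximum norm, and $\clip$ is coordinatewise projection onto a box.
\end{itemize}

\section{Related Work}

Earlier results differ in which dimension they constrain and in which inputs they cover. We review them from this angle and end with the sources of our techniques.

\medskip\noindent{\bf Set Functions:}
Sum pooling is universal for permutation invariant functions~\cite{zaheer,yarotsky} and for partially invariant ones~\cite{pine}. The pooled dimension it needs is known up to a constant factor~\cite{wagstaff,dym,syed}, with lower bounds from the Borsuk--Ulam theorem. That dimension is internal to one aggregation step. We leave it free and constrain the vectors that nodes exchange.

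\medskip\noindent{\bf Equilibrium Models:}
The closest earlier theorem is that of Scarselli et al.~\cite{scarselli}: contractive graph networks approximate, \emph{in probability}, the targets that respect unfolding equivalence. Liu et al.~\cite{liu25} characterize the maps represented by regular implicit operators without locality constraints. Liu~\cite{liu26} represents set-valued targets by recurrent graph networks with many attractors. That guarantee also holds with high probability, and each update may use hidden vectors of any dimension and a global sum. We allow no exceptional inputs, and each update reads only the neighbors' embeddings.

\medskip\noindent{\bf Bottlenecks in Message Passing:}
Alon and Yahav~\cite{alon} identified over-squashing, and Di Giovanni et al.~\cite{digiovanni} relate it to width and topology through sensitivity bounds. Loukas~\cite{loukas} bounds depth times width from below when messages have finite precision. Our lower bounds assume neither finite precision nor bounded derivatives. Dimension bounds for real-valued communication go back to Mount and Reiter~\cite{mount} and Abelson~\cite{abelson}, and gluing two equilibria along a cut is a standard idea in that area.

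\medskip\noindent{\bf Superpositions and Generic Functions:}
Our upper bound is in the spirit of Kolmogorov's superposition theorem~\cite{kolmogorov}. It uses Baire category as in Kahane~\cite{kahane} and duality with measures as in Sternfeld~\cite{sternfeld}. In those works each inner sum reads every variable. Here the wiring is a prescribed sparse graph with cycles. Our counting inequality resembles Hrushovski's predimension inequalities~\cite{hrushovski}, and we transfer it to measures through Maharam's extension~\cite{maharam}. The linear code follows algebraic network coding~\cite{koetter}. Settling for correctness at most nodes of an expander is familiar from almost-everywhere agreement~\cite{dwork}.

\section{The Dimension of Universal Embeddings}

We first define universality for the embedding equation, then state the dimension theorem, and finally pass to networks with shared parameters.

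\subsection{Universal embedding equations}

A \emph{rule of dimension $d$} is a family of bounded continuous maps $f_v:[-1,1]^p\times(\R^d)^{N(v)}\to\R^d$. Its embedding equation is
\begin{equation}\label{eq:embed}
x^v=f_v\big(\xi^v,(x^u)_{u\in N(v)}\big)\qquad(v\in V).
\end{equation}
This is equation (1) of~\cite{pine} with node features added. Networks with squashing activations are automatically bounded. By Brouwer's theorem, \eqref{eq:embed} has a solution for every $\xi$. Hence its solutions are exactly the global minimizers of the consistency loss $\sum_v\|x^v-f_v\|_2^2$. There may be many, so we require all of them to be accurate. For $d\ge p$, the \emph{readout} $y^v$ consists of the first $p$ coordinates of $x^v$.

\begin{definition}\label{def:universal}
\emph{[Universal dimension]} A rule \emph{$\eps$-represents} a continuous target $Y:\Xi\to(\R^p)^V$ if $\|y-Y(\xi)\|\le\eps$ for every $\xi\in\Xi$ and every solution of \eqref{eq:embed}. The number $d^*(G,p)$ is the least $d\ge p$ such that, for every $Y$ and every $\eps>0$, some rule of dimension $d$ $\eps$-represents $Y$.
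\end{definition}

\subsection{The dimension theorem}

With $S$ ranging over sets of size $1\le|S|\le n/2$, put
\[
h=\min_S\frac{e(S)}{|S|},\qquad \kappa=\frac{\Delta}{h},\qquad
\beta=\max\Big\{1,\ \max_S\frac{|S|}{|\partial S|}\Big\}.
\]
Thus $\beta$ is the inverse vertex expansion, and for a regular graph $\kappa$ is the inverse conductance. Since $|\partial S|\le e(S)\le\Delta|\partial S|$ and $h\le\Delta$, we have $1\le\beta\le\kappa\le\Delta\beta$.

\begin{theorem}\label{thm:main}
{\bf [Dimension theorem]} For every connected graph $G$ and every $p\ge1$,
\[
p\,\beta\ \le\ d^*(G,p)\ \le\ 10^5\,p\,\kappa .
\]
In particular, $d^*(G,p)=\Theta(p/h)$ on graphs of bounded degree.
\end{theorem}

The proof is given in Appendix~\ref{app:upper}. We have not optimized the constant.

For an example, take a bounded-degree expander and a target that moves every feature vector to another node at distance $\Omega(\log n)$, according to a fixed permutation. Forwarding the features along paths would put $\Omega(p\log n)$ coordinates on some node. Theorem~\ref{thm:main} achieves any accuracy with $O(p)$ coordinates, and it does so for every other continuous target as well.

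The lower bound holds in the following strong form, proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
{\bf [Failure below the threshold]} The following hold even if $f_v$ may also read $x^v$.
\begin{enumerate}[label=(\alph*)]
\item There is a target that only copies features between nodes and that no rule of dimension $d<p\beta$ $\eps$-represents for any $\eps<1$.
\item There is a Lipschitz function $Y:\Xi\to\R$ such that, for every rule of dimension $d<p/(2h)$, every node $v$ and every function $\ell:\R^d\to\R$, some input and some solution satisfy $|\ell(x^v)-Y(\xi)|\ge1/2$.
\end{enumerate}
\end{theorem}

In (a), error $1$ is attained by always predicting zero. Below the threshold, no aggregation function improves on ignoring the input in the worst case.

\subsection{Realization by \PINE{} networks}

Now give the nodes one or more types. Color refinement starts from a constant coloring $\mathrm{col}_0$. It lets $\mathrm{col}_t(v)$ be the type of $v$ together with the multiset $\{\mathrm{col}_{t-1}(u):u\in N(v)\}$. It \emph{separates the nodes} if some $\mathrm{col}_T$ is injective. This can always be arranged by adding types.

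In a \emph{\PINE{} network}~\cite{pine}, each output coordinate has the form
\begin{equation}\label{eq:pine}
\sum_l c_l\,\sigma\Big(\sum_{k,t,q}w^{(l,k)}_{tq}\sum_{\mathbf x\in X_k}
\sigma\big(u^{(k)}_q\,{a^{(k)}_t}^{\!\top}\mathbf x+v^{(k)}_q\big)+b_l\Big).
\end{equation}
Here $\sigma$ is a continuous squashing function, $X_k$ is the multiset of vectors of the neighbors of type $k$, and all nodes share the parameters. We supply the node's own type and features as one more group with a single element, and we clip the output to a box.

\begin{theorem}\label{thm:pine}
{\bf [Universality of \PINE{} embeddings]} Suppose that color refinement separates the nodes. For every continuous $Y$ and every $\eps>0$ there are a \PINE{} network of dimension $d^*(G,p)+1$ and a number $\eta>0$ such that, for all $\xi\in\Xi$, every embedding with consistency loss at most $\eta$ satisfies $\|y-Y(\xi)\|\le\eps$.
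\end{theorem}

The proof is in Appendix~\ref{app:pine}. A \PINE{} network is a rule, so this dimension is optimal up to one coordinate.

\section{Study of Graph Families}

Table~\ref{tab:families} combines Theorem~\ref{thm:main} with the standard values of $h$. The diameter does not predict the answer. A complete binary tree and an expander both have logarithmic diameter, yet they lie at opposite extremes.

\begin{table}[h]
\centering
\caption{Universal embedding dimension for graphs of bounded degree}\label{tab:families}
\begin{tabular}{lcc}
\toprule
\textbf{Family} & $h$ & $d^*(G,p)$\\
\midrule
Paths, cycles and trees & $\Theta(1/n)$ & $\Theta(pn)$\\
Cubic grids of fixed dimension $k$ & $\Theta(n^{-1/k})$ & $\Theta(pn^{1/k})$\\
Expanders & $\Theta(1)$ & $\Theta(p)$\\
\bottomrule
\end{tabular}
\end{table}

The theorem also quantifies rewiring. Adding the edges of a bounded-degree expander to any bounded-degree graph brings $d^*$ down to $\Theta(p)$. Regular graphs of conductance $\Omega(1)$ have $d^*=\Theta(p)$ whatever their degree.

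\section{Conclusion and Future Work}

A universal aggregation function yields a universal embedding once the dimension reaches $\Theta(p/h)$, and not before, on every graph of bounded degree. Sparse cuts are therefore the only obstruction, up to a constant factor.

The result concerns representation. We do not bound the hidden width of \eqref{eq:pine}. Our rules may be very steep and have many solutions, and we do not show that iteration or gradient descent finds one. It remains open whether the same dimension suffices for contractive rules. For unbounded degree there is a gap between $\beta$ and $\kappa$. Shared rules on graphs whose nodes color refinement cannot separate are also left open.

\appendix
\section{Solutions of the embedding equation}

\subsection{Definitions: Boundaries and Constants}

Let $b(S)$ be the number of nodes of $S$ that have a neighbor outside $S$. Since $e(S)\le\Delta b(S)$,
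\begin{equation}\label{eq:iso}
\min\{|S|,n-|S|\}\le e(S)/h\le\kappa\,b(S)\qquad\text{for all }S\subseteq V.
\end{equation}
The \emph{cost} of $S$ is $J(S)=|S|+2e(S)/h$. It is subadditive under unions, and $J(V)=n$. We fix
\[
M=pn,\qquad \theta=\tfrac1{200},\qquad \eps_0=\theta^2/2,\qquad
r=\lceil p(\beta+1)\rceil,\qquad m=\lceil p\kappa/\eps_0\rceil ,
\]
so that $\kappa M/m\le\eps_0n$.

We use four standard facts about standard Borel spaces. The first three are in~\cite{kechris} and the last is in~\cite{kst}. Probability measures disintegrate along Borel maps. Countable-to-one Borel maps send Borel sets to Borel sets. A closed equivalence relation on a compact metric space has a Borel choice of representatives. A locally finite Borel graph has a proper Borel coloring with countably many colors.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Given $S$ with $|S|\le n/2$, fix a bijection from $S$ to a disjoint set $S'$. Let $F(a',a;x)$ be the right side of \eqref{eq:embed} when the features are $a'$ on $S$, $a$ on $S'$, and zero elsewhere. Let $R$ bound $\|F\|$.

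(a) Since $d\ge p$, we may assume $\beta>1$. Take $S$ attaining $\beta$, and let the target copy the features of $S'$ to $S$. Suppose that a rule $\eps$-represents it with $\eps<1$. By compactness there is $\eta\in(0,1)$ such that
\[
\|x-F(0,a;x)\|\le2\eta\quad\Longrightarrow\quad\|y_S-a\|<1-\eta .
\]
The $S$-component of $F(0,a;x)$ depends only on $x_{S\cup\partial S}$. Approximate it within $\eta$ on $\{\|x\|\le R+2\}$ by a smooth map $\tilde f(x_{S\cup\partial S})$. For $\|c\|,\|w\|<\eta$, Brouwer's theorem gives a solution $(x,a)$ of
\[
x_S=\tilde f(x_{S\cup\partial S})+c,\qquad x_{V\setminus S}=F(0,a;x)_{V\setminus S},\qquad a=\clip_{[-1,1]}(a+w-y_S).
\]
If $a_i=1$, then $(y_S)_i>\eta>w_i$, contradicting the last equation. Likewise $a_i\ne-1$. Hence $y_S=w$. So the smooth map $x_{S\cup\partial S}\mapsto(x_S-\tilde f,\,y_S)$ covers an open subset of $\R^{(d+p)|S|}$. By Sard's theorem, $d|\partial S|\ge p|S|$.

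(b) Take $S$ attaining $h$, and let $Y=\frac12\|\xi_S-\xi_{S'}\|_2$. Let $C$ be the set of endpoints of edges leaving $S$. Then $d|C|\le2dh|S|<p|S|$. Put $k=p|S|-1$ and regard $\R^{d|C|}$ as a subspace of $\R^k$. For $a$ on the Euclidean unit sphere $\mathbb S^k$, let $\bar a$ be its first $k$ coordinates. For $t\in[0,1]$ set
\[
H_t(a,x,x')=\big(x-tF(a,a;x),\ \ x'-tF(-a,-a;x'),\ \ t(x_C-x'_C)+(1-t)\bar a\big),
\]
where $(x,x')$ ranges over a large ball. No zeros occur on the boundary of the ball.

The free involution $(a,x,x')\mapsto(-a,x',x)$ swaps the first two components of $H_t$ and negates the third. So $H_t$ is a section of a vector bundle over the quotient manifold, with rank equal to the dimension. The section $H_0$ has exactly one zero, which is nondegenerate. The number of zeros modulo $2$ is a homotopy invariant, so $H_1$ has a zero.

Thus $x$ and $x'$ are solutions for two inputs with $Y=0$, and they agree on $C$. Taking $x$ on $S$ and $x'$ elsewhere gives a solution for the input $(a,-a)$, where $Y=1$. Its vector at $v$ is $x^v$ or $x'^v$, so $\ell$ errs by at least $1/2$ on one of the three solutions.
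\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:upper}

The lower bound is Theorem~\ref{thm:lower}(a). For the upper bound the plan is as follows. A linear code spreads the features so that any half of the nodes determine them. A generic nonlinear network then hashes this code. Each of its scalar equations \emph{pins} one of its variables to a value that identifies all the others. Different equations pin different variables, so at most $M$ variables escape. Expansion turns this count into the statement that most nodes can decode the input. Finally, two convex programs discard the wrong guesses and deliver the outputs.

\subsubsection{A Local Linear Code}

Let $P:(\R^p)^V\to(\R^r)^V$ pad the vector of each node with zeros.

\begin{lemma}\label{le:code}
\emph{[Spreading]} There is a matrix $A=(A_{vu})$ with $r\times r$ blocks, which vanish unless $uv\in E$, such that $A$ and $A^\top$ are contractions in the maximum norm and the following holds. Put $L=(I-A)^{-1}P$, with block rows $L_v$. Then $(L_v)_{v\in W}$ is injective whenever $|W|\ge n/2$.
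\end{lemma}

\begin{proof}
Fix $W$. On $V\times[r]$, join the slots $(u,i)$ and $(v,j)$ whenever $uv\in E$. Let $Z$ meet every path from $V\times[p]$ to $W\times[r]$. Let $C$ be the set of nodes all of whose slots lie in $Z$. Let $S$ be the set of nodes outside $C$ with no path to $W$ in $G-C$.

We have $|S|\le n/2$ and $\partial S\subseteq C$, so $|S|\le\beta|C|$. For $v\notin S\cup C$, all of $\{v\}\times[p]$ must lie in $Z$. Hence
\[
|Z|\ge r|C|+p(n-|S|-|C|)\ge pn .
\]
Menger's theorem gives $pn$ disjoint paths, one from each slot of $V\times[p]$. For the nilpotent matrix $A$ that moves values along these paths, $(L_v)_{v\in W}$ has a nonzero maximal minor. That minor is therefore a nonzero rational function of $A$. Almost every small $A$ works for all $W$ at once.
\end{proof}

\subsubsection{Pinning}

Let $z=L\xi$. Give each node a further vector $\chi^v\in[0,1]^m$, subject to
\begin{equation}\label{eq:hash}
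\chi^v_j=g_{v,j}(\psi_v),\qquad \psi_v=\big((z^u)_{u\in N[v]},\,(\chi^u)_{u\in N(v)}\big).
\end{equation}
The \emph{view} $\psi_v$ lies in a fixed compact box $K_v$, and $g_{v,j}:K_v\to[0,1]$ is continuous. Let $\cM$ be the compact set of all pairs $\omega=(\xi,\chi)$ solving \eqref{eq:hash}. The \emph{state} of $v$ is $s^v=(z^v,\chi^v)$. On $\cM$, the view $\psi_v$ determines $s^u$ for every $u\in N[v]$.

We call $c=(v,j)$ a \emph{gate} of $v$. The coordinates of $\chi$ are \emph{internal wires}, and those of $z$ are \emph{external wires}. Gate $c$ \emph{touches} $\chi^v_j$ and the coordinates of $\psi_v$.

\begin{definition}
\emph{[Pinning set]} A Borel set $\Omega\subseteq\cM$ is a pinning set if, at each $\omega\in\Omega$, each gate selects (``pins'') a wire that it touches, in a Borel manner, so that:
\begin{enumerate}[label=(P\arabic*)]
\item if the wire pinned by $c=(v,j)$ at $\omega$ has the same value as the wire pinned by $c'$ at $\omega'$, then $c=c'$ and $\psi_v(\omega)=\psi_v(\omega')$;
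\item at each $\omega$, at most $M$ gates pin external wires.
\end{enumerate}
\end{definition}

\begin{lemma}\label{le:pin}
\emph{[Generic networks pin]} The functions $g_c$ can be chosen so that, for every probability measure $\mu$ on $\cM$ and every $\tau>0$, there is a pinning set of measure greater than $1-\tau$.
\end{lemma}

\begin{proof}
A \emph{$\delta$-tag} $(c,w,I,U)$ consists of a gate $c=(v,j)$, a wire $w$ touched by $c$, an open interval $I$, and a relatively open set $U\subseteq K_v$ of diameter less than $\delta$. Call $g=(g_c)$ \emph{$\delta$-tagged} if there is a finite list of $\delta$-tags with pairwise disjoint intervals such that:
\begin{enumerate}[label=(\roman*)]
\item for every gate $c=(v,j)$ and every $\psi\in K_v$, some tag $(c,w,I,U)$ has $\psi\in U$ and has the value of $w$, which is $g_c(\psi)$ or a coordinate of $\psi$, in $I$;
\item for every $\xi$, at most $M$ external wires lie in the interval of one of their own tags.
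\end{enumerate}
Condition (i) places the compact graph of $g_c$ in an open set, and (ii) does not involve $g$. So being $\delta$-tagged is an open condition in the complete space $\prod_cC(K_v,[0,1])$.

It is also dense. Given $g$ and $\gamma>0$, cover $K_v$, separately for each gate $c$, by the interiors of finitely many closed boxes $Q$. Take them of diameter less than $\delta/2$, and so small that $g_c$ is within $\gamma$ of a constant $\ell_Q\in(0,1)$ on a neighborhood of $Q$. Perturb all face coordinates and all heights $\ell_Q$ so that together they are algebraically independent over the field generated by the entries of $L$. For small $\eta>0$ put
\[
g'_c(\psi)=\max_Q\big(\ell_Q-\dist(\psi,Q)/\eta\big).
\]
Some box contains $\psi$, so the maximum is positive and a maximizing box $Q$ has $\dist(\psi,Q)<\eta$. Hence $\|g'_c-g_c\|\le\gamma$. Moreover, either $g'_c(\psi)=\ell_Q$, or some coordinate of $\psi$ is within $\eta$ of a corresponding face coordinate of $Q$.

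Create one tag for each height and each face coordinate of each box. Its interval is the $\eta$-neighborhood of that number, and its set $U$ is the $\eta$-neighborhood of the box in $K_v$. This gives (i), and the intervals are disjoint for small $\eta$. Any $M+1$ rows of $L$ are linearly dependent over the field above, so no $L\xi$ has $M+1$ coordinates equal to distinct face coordinates. By compactness, (ii) holds for small $\eta$.

By Baire's theorem, some $g$ is $\delta$-tagged for every $\delta>0$. Fix it, and fix $\mu$. Given a list of $\delta$-tags, let each gate pin the wire of the first tag satisfying (i). Pinned wires with equal values come from the same tag. This gives $c=c'$ in (P1), and with (ii) it gives (P2).

It remains to make the views equal. Fix a gate $c=(v,j)$ and a wire $w$. Let $\rho_a$ be the conditional law of $\psi_v$ given $w=a$, and let $U_a$ belong to the tag whose interval contains $a$. Discard $\omega$ if $c$ pins $w$ with value $a$ and
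\[
\rho_a\{\psi_v(\omega)\}\le\tfrac12\rho_a(U_a).
\]
At most one point of $U_a$ carries more than half of its mass. So (P1) holds once this is done for all $c$ and $w$. If $q(a)$ is the conditional probability of discarding, then
\[
q(a)^2/2\le(\rho_a\times\rho_a)\{(\psi,\psi'):0<\|\psi-\psi'\|<\delta\}.
\]
The law $\rho_a$ does not depend on $\delta$, so the right side tends to $0$ with $\delta$. By dominated convergence, so does the discarded measure.
\end{proof}

We fix this $g$ from now on. At a point of a pinning set, distinct gates pin distinct wires. There are $mn$ gates and $mn$ internal wires, so at most $M$ internal wires are unpinned.

Suppose that all but $kM$ internal wires of the nodes of a set $S$ are pinned by gates of nodes $v$ with $N[v]\subseteq S$. Then $m|S|-kM\le m(|S|-b(S))$, and \eqref{eq:iso} gives
\begin{equation}\label{eq:gap}
\min\{|S|,n-|S|\}\le e(S)/h\le k\eps_0n .
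\end{equation}
Call two points of $\cM$ \emph{twins} if their states agree at more than $n/2$ nodes.

\begin{lemma}\label{le:twins}
\emph{[Twins]} Being twins is a closed equivalence relation. Twins have the same input $\xi$, and the set of nodes where they differ has cost at most $6\eps_0n$. Points that are not twins agree at no more than $2\eps_0n$ nodes.
\end{lemma}

\begin{proof}
Any two points lie in a common pinning set, by Lemma~\ref{le:pin} for the uniform measure on them. Let $S$ be the set of nodes where they agree. By (P1), an internal wire of $S$ that is pinned at both points is pinned by a gate of a node $v$ with $N[v]\subseteq S$. So \eqref{eq:gap} holds with $k=2$. This gives both bounds and transitivity. Closedness is clear, and Lemma~\ref{le:code} shows that twins have the same input.
\end{proof}

\subsubsection{Decoding on Average}

Lemma~\ref{le:twins} compares two solutions. A decoder needs more, because one solution could be confused with a different solution at each node. The next lemma shows that this is rare under every measure.

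\begin{lemma}\label{le:average}
\emph{[Most states identify the solution]} Let $\mu$ be a probability measure on a pinning set $\Omega$ that contains no two distinct twins. There is a Borel map $D:\Omega\to2^V$ such that each $s^v$ is injective on $\{\omega:v\notin D(\omega)\}$, and
\[
\int J(D)\,d\mu\le(12\theta+3\eps_0)n .
\]
\end{lemma}

\begin{proof}
We may delete null sets from $\Omega$, putting $D=V$ on them. Let $\phi$ be a wire, a state or a view. Write $\mu^\phi_a$ for the conditional law given $\phi=a$, and put $\pi_\phi(\omega)=\mu^\phi_{\phi(\omega)}\{\omega\}$.

\medskip\noindent\emph{Step 1: almost everywhere, $\pi_{s^v}=0$ for at most $\eps_0n$ nodes $v$.}
Split $\Omega$ into finitely many classes according to which gate pins which wire, and fix one class. Call $S\subseteq V$ \emph{closed} if $N[v]\subseteq S$ whenever a gate of $v$ pins an internal wire of $S$. By \eqref{eq:gap}, a closed set has at most $\eps_0n$ or at least $(1-\eps_0)n$ nodes. Unions of closed sets are closed. Adding them one at a time, we see that the union $B$ of all small closed sets is small.

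By (P1), the set where two points of the class agree is closed. If it contains a node outside $B$, the points are twins and hence equal. So for $v\notin B$ the map $s^v$ is injective on the class, and therefore $\pi_{s^v}>0$ almost everywhere on it.

\medskip\noindent\emph{Step 2: a counting inequality.}
Let $\tilde\Omega=\Omega\times(0,1]$, with the probability measure $\lambda=\mu\times dt$. For $\zeta=(\omega,t)$ put $\tilde\phi(\zeta)=(\phi(\omega),\,t\,\pi_\phi(\omega))$. For $t'>0$, the fiber of $\tilde\phi$ over $(a,t')$ has at most $1/t'$ points. Summing over the atoms of $\mu^\phi_a$ gives, for every Borel set $Z$,
\begin{equation}\label{eq:count}
\lambda\big(Z\cap\{\pi_\phi>0\}\big)=\int\!\!\int_0^1\#\big(Z\cap\tilde\phi^{-1}(a,t')\big)\,dt'\,d(\phi_*\mu)(a).
\end{equation}
If $\phi$ is a function of another such map $\psi$, then outside a null set
\begin{equation}\label{eq:chain}
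\pi_\phi=q\,\pi_\psi,\qquad\text{where }q(\omega)=\mu^\phi_{\phi(\omega)}\{\psi=\psi(\omega)\}\text{ depends only on }\psi(\omega).
\end{equation}
In particular, $\tilde\phi$ is a function of $\tilde\psi$.

Let $Z\subseteq\tilde\Omega$ be Borel, with any Borel linear order. Call $\zeta\in Z$ \emph{$\phi$-fresh} if $\pi_\phi>0$ there and no earlier point of $Z$ has the same value of $\tilde\phi$. Let $F_\phi$ be the set of these points. By \eqref{eq:chain}, $F_\phi\subseteq F_\psi$ when $\phi$ is a function of $\psi$. Let $D(\zeta)=\{v:\zeta\notin F_{s^v}\}$. We claim that
\begin{equation}\label{eq:key}
\int_Z\min\{|D|,n-|D|\}\,d\lambda\le\frac1h\int_Ze(D)\,d\lambda\le\eps_0n\,\lambda(Z).
\end{equation}

For an internal wire $w$ of a node $u$, let $Z_w$ be the set of $\zeta\in Z$ at which $w$ is pinned by a gate of some $v$ with $\zeta\in F_{\psi_v}$. By (P1), the points of one level set of $w$ at which $w$ is pinned all share the gate and its view $\psi_v$. So in \eqref{eq:chain} for the pair $(w,\psi_v)$, we have $q>0$ at almost all such points. After deleting a null set, it follows that $\pi_w>0$ on $Z_w$, and that two points of $Z_w$ with equal $\tilde w$ have equal $\tilde\psi_v$. Both are $\psi_v$-fresh, so they coincide.

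Thus $\tilde w$ is injective on $Z_w$, and \eqref{eq:count} gives $\lambda(Z_w)\le\lambda(F_w)\le\lambda(F_{s^u})$. Summing over gates and using (P2),
\[
m\sum_v\lambda(F_{\psi_v})\le\sum_{w\text{ internal}}\lambda(Z_w)+M\lambda(Z)\le m\sum_v\lambda(F_{s^v})+M\lambda(Z).
\]
If $v\in D(\zeta)$ has a neighbor outside $D(\zeta)$, then $\zeta\in F_{\psi_v}\setminus F_{s^v}$. Hence $\int_Zb(D)\,d\lambda\le(M/m)\lambda(Z)$, and \eqref{eq:key} follows from \eqref{eq:iso}.

\medskip\noindent\emph{Step 3: few states are shared.}
Inequality \eqref{eq:key} still allows $D$ to be nearly all of $V$. We exclude this by choosing $Z$ and its order adaptively.

Say that $\zeta'\ne\zeta$ \emph{covers $v$ at $\zeta$} if $\tilde s^v(\zeta')=\tilde s^v(\zeta)$ and $\pi_{s^v}>0$ at $\zeta$. Such points lie over different elements of $\Omega$. By Lemma~\ref{le:twins}, one point therefore covers at most $2\eps_0n$ nodes at $\zeta$. The covering pairs form a locally finite Borel graph. Coloring its square, partition $\tilde\Omega$ into Borel sets $T_1,T_2,\dots$ in which distinct points are at distance at least $3$. For a Borel set $W$, let $C(\zeta,W)$ be the set of nodes covered at $\zeta$ by points of $W$, and put
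\[
\Sh(W)=\{\zeta\notin W:|C(\zeta,W)|\ge\theta n\}.
\]
We claim that there is a Borel set $W'$ with
\begin{equation}\label{eq:descent}
\lambda(W')\le\theta\lambda(W),\qquad\Sh(W)\subseteq W'\cup\Sh(W').
\end{equation}

Build a set $Z$ in rounds $i=1,2,\dots$, starting from the empty set. Round $i$ first adds $W\cap T_i$. It then runs through a sequence of indices $j$ in which every index appears infinitely often. At index $j$ it adds all remaining points $\zeta\in T_j\setminus W$ in the \emph{window}
\[
\theta n\le|C(\zeta,Z)|\le n/2 .
\]
The integer $|C(\zeta,Z)|$ is nondecreasing and bounded. So at the end of a round, no point outside $W\cup Z$ is in the window. For the final $Z$, let $W'=Z\setminus W$.

Order $Z$ by time of insertion, breaking ties in any Borel way. Points inserted together do not cover each other. By Step 1, every $\zeta\in W'$ therefore has $\theta n\le|D(\zeta)|\le(\frac12+\eps_0)n$. Now \eqref{eq:key} gives $\theta\lambda(W')\le\eps_0(\lambda(W)+\lambda(W'))$, which implies the first part of \eqref{eq:descent}.

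Let $\zeta\in\Sh(W)\setminus W'$. Consider the first round $i$ that ends with $|C(\zeta,Z)|\ge\theta n$. Since $\zeta$ is then outside the window, $|C(\zeta,Z)|>n/2$. At most one point of $W\cap T_i$ covers anything at $\zeta$. So $W'$ covers more than $(\frac12-\theta-2\eps_0)n\ge\theta n$ nodes at $\zeta$. This proves \eqref{eq:descent}.

Iterate, with $W_0=W$ and $W_{k+1}=W_k'$. Then $\Sh(W)\subseteq W_1\cup\dots\cup W_k\cup\Sh(W_k)$ and $\lambda(W_k)\le\theta^k$. By \eqref{eq:count}, the image $\tilde s^v(W_k)$ has measure at most $\theta^k$, and the fiber size of $\tilde s^v$ is integrable. Hence $\lambda(\Sh(W_k))\to0$. We conclude that $\lambda(\Sh(W))\le2\theta$ for every $W$.

Let $W$ contain each $T_i$ independently with probability $1/2$. If $v\in C(\zeta,\tilde\Omega)$, then with probability at least $1/4$ we have $\zeta\notin W$ and $v\in C(\zeta,W)$. Therefore
\begin{equation}\label{eq:few}
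\int|C(\zeta,\tilde\Omega)|\,d\lambda\le4\,\mathbb E\int_{\tilde\Omega\setminus W}|C(\zeta,W)|\,d\lambda\le4(\theta n+2\theta n)=12\theta n .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Take $Z=\tilde\Omega$, ordered first by $t$ and then lexicographically by $\omega$. Within a fiber of $\tilde s^v$, a smaller $t$ means a larger $\pi_{s^v}$. So $(\omega,t)$ is $s^v$-fresh exactly when $\omega$ is the heaviest atom in its level set of $s^v$, with ties broken lexicographically. Thus $D$ depends only on $\omega$, and $s^v$ is injective on $\{v\notin D\}$. Step 1 and \eqref{eq:few} give $\int|D|\le(12\theta+\eps_0)n$, and \eqref{eq:key} gives $\int2e(D)/h\le2\eps_0n$.
\end{proof}

\subsubsection{Decoding at Every Solution}

\begin{lemma}\label{le:decode}
\emph{[Continuous decoders]} For every $\delta>0$ there are continuous maps $\hat\xi_v:\R^{r+m}\to\Xi$ with the following property. Every $(\xi,\chi)\in\cM$ has a set $D\subseteq V$ with $J(D)\le n/4$ such that $\|\hat\xi_v(s^v)-\xi\|\le\delta$ for all $v\notin D$.
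\end{lemma}

\begin{proof}
First let $\mu$ be any probability measure on $\cM$. Push it forward by a Borel choice of one representative in each twin class. Restrict the result to a pinning set of representatives of nearly full measure, normalize, and apply Lemma~\ref{le:average}. Inverting $s^v$ where it is injective gives Borel decoders of $\xi$.

At a point $\omega$ whose representative lies in this pinning set, the decoders are exact outside two sets of nodes: the set $D$ of the representative, and the set where $\omega$ differs from the representative. At the other points we use the exceptional set $V$. By Lemma~\ref{le:twins}, the decoders are exact outside a set whose $\mu$-average cost is less than $13\theta n$.

Fix a finite $(\delta/2)$-net $Q\subseteq\Xi$. Fix a continuous loss $\ell(q,\xi)\in[0,1]$ that is $0$ when $\|q-\xi\|\le\delta/2$ and $1$ when $\|q-\xi\|\ge\delta$. Consider tuples $\gamma=(\gamma_v)$ of continuous maps from $\R^{r+m}$ to probability vectors on $Q$. Define
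\[
\Phi_\gamma(\omega)=\min\Big\{\sum_va_v+\frac2h\sum_{uv\in E}|a_u-a_v|\ :\ \sum_q\gamma_v(s^v)_q\,\ell(q,\xi)\le a_v\le1\text{ for all }v\Big\}.
\]
This is continuous in $\omega$, convex in $\gamma$, and at most $n$. Round the Borel decoders to $Q$ and apply Lusin's theorem. For each $\mu$ this gives a $\gamma$ with $\int\Phi_\gamma\,d\mu<14\theta n$.

The functions in $C(\cM)$ that dominate some $\Phi_\gamma$ form a convex set. If it missed the open convex set $\{\Phi:\max\Phi<14\theta n\}$, the Hahn--Banach theorem would give a probability measure with $\int\Phi_\gamma\ge14\theta n$ for all $\gamma$. So a single $\gamma$ satisfies $\Phi_\gamma<14\theta n$ on all of $\cM$.

For a minimizer $a$ at $\omega$ we have $\Phi_\gamma(\omega)=\int_0^1J(\{a>t\})\,dt$. Hence for some $t<1/3$ the set $D=\{a>t\}$ has $J(D)\le42\theta n\le n/4$. For $v\notin D$, the vector $\gamma_v(s^v)$ puts mass at least $2/3$ within $\delta$ of $\xi$. The continuous median
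\[
\hat\xi_v(s)_i=-1+\int_{-1}^1\clip_{[0,1]}\big(3\,\gamma_v(s)\{q:q_i>t\}-1\big)\,dt
\]
is then within $\delta$ of $\xi_i$.
\end{proof}

\subsubsection{Completion of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $Y$ and $\eps<1$, and take the decoders of Lemma~\ref{le:decode} for a small $\delta$. We first allow each node to read its own vector. Every variable is clipped to a box. For the linear equations below, the box is chosen to contain all unclipped solutions. The clipped map is still a contraction, so its unique solution is the unclipped one.

\medskip\noindent\emph{Guesses.}
Impose $z=P\xi+Az$ and \eqref{eq:hash}. At any solution, $z=L\xi$ and $(\xi,\chi)\in\cM$. Write $\hat\xi_v$ for $\hat\xi_v(s^v)$, and let $D$ be the set given by Lemma~\ref{le:decode}.

\medskip\noindent\emph{Discarding wrong guesses.}
For $uv\in E$, let $\alpha_{uv}\in[0,1]$ be a continuous function of $\|\hat\xi_u-\hat\xi_v\|$ that equals $1$ up to $2\delta$ and $0$ from $3\delta$ on. On $[0,1]^V$ consider the concave function
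\[
\Gamma(a)=\sum_va_v-\frac2h\sum_{uv\in E}\Big(\alpha_{uv}|a_u-a_v|+(1-\alpha_{uv})(a_u+a_v)\Big).
\]
Replace $|\cdot|$ by a smooth convex approximation to obtain $\tilde\Gamma$ with $|\tilde\Gamma-\Gamma|\le1/8$. Impose the local equation $a=\clip_{[0,1]}(a+\nabla\tilde\Gamma(a))$. Its solutions maximize $\tilde\Gamma$, so they maximize $\Gamma$ up to $1/4$.

Let $X\subseteq D$ be the set of nodes that cannot reach $V\setminus D$ along edges with $\alpha>0$. Edges leaving $X$ have $\alpha=0$, so $\Gamma(a)=\Gamma(a1_X)+\Gamma(a1_{V\setminus X})$. Each edge term is at least $|a_u-a_v|$, and the level sets of $a1_X$ have at most $n/4$ nodes. The definition of $h$ therefore gives $\Gamma(a1_X)\le-\sum_{v\in X}a_v$. It follows that $a\le1/4$ on $X$. Moreover,
\[
\sum_va_v\ge\Gamma(a)\ge\Gamma(1_{V\setminus D})-\tfrac14=n-J(D)-\tfrac14\ge\tfrac{3n-1}4 .
\]
So the weights $\rho_v=\max\{a_v-\frac14,0\}$ are positive on at least $(2n-1)/3\ge n/2$ nodes. None of these nodes is in $X$, so each satisfies $\|\hat\xi_v-\xi\|\le3n\delta$.

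\medskip\noindent\emph{Delivering the outputs.}
Node $v$ can evaluate $\hat z^v=L_vY(\hat\xi_v)$. Put $R=1+\max\|Y\|$. With two more blocks $z_1,z_2\in(\R^r)^V$, impose
\[
z_1=Py+Az_1,\qquad z_2=\big(\rho_v(z_1^v-\hat z^v)\big)_v+A^\top z_2,\qquad y=\clip_{[-R,R]}(y-P^\top z_2).
\]
Then $P^\top z_2$ is the gradient of $\frac12\sum_v\rho_v\|L_vy-\hat z^v\|_2^2$, and $y$ minimizes this function over the box. The function is strictly convex by Lemma~\ref{le:code}.

By Cramer's rule and the Cauchy--Binet formula~\cite{bental}, its unconstrained minimizer is a convex combination of the vectors $L_I^{-1}\hat z_I$. Here $I$ ranges over the sets of $M$ linearly independent rows of positive weight. There are finitely many matrices $L_I$, and $Y$ is uniformly continuous. So for $\delta$ small enough in terms of $L$, $Y$ and $\eps$, all these vectors are within $\eps$ of $Y(\xi)$. The unconstrained minimizer then lies in the box and equals $y$. Thus $\|y-Y(\xi)\|\le\eps$ at every solution.

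\medskip\noindent\emph{Removing self-dependence.}
A nonempty set $S$ has a subset of size between $|S|/3$ and $n/2$, so at least $|S|/(3\beta)$ nodes have a neighbor in $S$. By Hall's theorem, each node can choose a neighbor so that no node is chosen more than $\lceil3\beta\rceil$ times. The chosen neighbor stores a copy of $(a_v,y^v)$, and $v$ reads this copy in place of its own values. Wherever $v$ uses its own $z^v$, $\chi^v$, $z_1^v$ or $z_2^v$, substitute the defining right side. Each of these involves only earlier entries of that list, so the substitution ends. The solutions are unchanged, apart from the added copies.

We have obtained a rule that $\eps$-represents $Y$. Its dimension is
\[
3r+m+(p+1)(1+\lceil3\beta\rceil)\le(9+80001+10)\,p\kappa<10^5p\kappa.\qedhere
\]
\end{proof}

\subsection{Shared Parameters: Proof of Theorem~\ref{thm:pine}}\label{app:pine}

One additional coordinate computes node identifiers. These turn any rule into a shared one, which is then approximated by \eqref{eq:pine}.

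\begin{proof}
Number the colors of round $t$ by integers $i_t(v)\in[n]$. Put $B=4n$ and $\iota_t(v)=\sum_{k\le t}i_k(v)B^{-k}$. The intervals $I_t(v)=[\iota_t(v),\,\iota_t(v)+B^{-t}/2]$ are disjoint for nodes of different colors in round $t$. By Tietze extension and symmetrization, there is a continuous symmetric function $\varphi_t\in[0,n]$ of a node's type and its neighbors' additional coordinates that equals $i_t(v)$ whenever each of these lies in $I_{t-1}(u)$.

Let the additional coordinate equal $\sum_{t\le T}B^{-t}\varphi_t$. By induction on $t$, at every solution $\varphi_t=i_t(v)$ and this coordinate lies in $I_t(v)$. So it equals $\iota_T(v)$, which identifies $v$. A node's type and the multiset of its neighbors' identifiers also identify it.

Take a rule of dimension $d^*(G,p)$ that $(\eps/2)$-represents $Y$. On the closed set of arguments carrying correct identifiers, the maps $f_v$ define one continuous function that is invariant under permuting neighbors. Extend and symmetrize it. We obtain a shared rule $f$ with values in a box, all of whose solutions have error at most $\eps/2$. By compactness there is $\eta_0\in(0,1)$ such that $\|x-f(\xi,x)\|\le2\eta_0$ implies error at most $\eps$.

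The sums $\sum_{\mathbf x\in X_k}(a^\top\mathbf x)^j$ with $j\ge0$ separate multisets, including multisets of different sizes. By the Stone--Weierstrass theorem, polynomials in finitely many of these sums approximate $f$ on compact sets, for all neighborhood sizes in $G$ at once. As in~\cite{pine,yarotsky}, replace the powers and the outer polynomial by networks with one hidden layer~\cite{cybenko}. This gives the form \eqref{eq:pine}. Make the error at most $\eta_0$ on the $1$-neighborhood of the box, and clip the output to the box. The theorem follows with $\eta=\eta_0^2$.
\end{proof}

\end{document}
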